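\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\sym}[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ac}{\hat{A}}
\newcommand{\Bc}{\hat{B}}
\newcommand{\AK}{\hat{A}_K}
\newcommand{\qed}{\hfill$\square$}

\title{A Short Proof of Recursive Feasibility for Time-Optimal\\
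Model Predictive Control with Interval Matrix Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the feasibility and convergence
guarantees of the time-optimal Model Predictive Control (MPC) scheme of
Quartullo, Garulli and Leomanni for linear discrete-time systems with
interval matrix uncertainty. If the initial problem is feasible, then
the scheme remains feasible, its horizon decreases by at least one at
each step, and the state reaches an explicit trajectory-dependent set
within the initial horizon. The original proof computes the bounds on
the uncertain impulse response and compares two expansions of them.
Here these bounds are never computed. The tube is shown to be the
interval hull of zonotopes obeying a one-step recursion, and
feasibility follows by one induction. A scalar example shows that, when
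the terminal set is reset to the origin, a horizon shorter by exactly
one step need not be feasible.
\end{abstract}

\section{Introduction}

Recursive feasibility of robust Model Predictive Control (MPC) is
usually proved by shifting the previous solution, correcting it by
feedback for the disturbance just observed, and checking that the new
tube lies inside the old one. For bounded additive disturbances, this
argument is found in \cite{chisci}. It was combined with a variable
horizon in \cite{richards} to obtain finite-time arrival, and with a
terminal set adapted online in \cite{atcs}.

Under multiplicative uncertainty the size of the tube depends on the
nominal trajectory, so the correction changes the tube as well as its
center. One remedy is to include the tube parameters among the
optimization variables and to link them by one-step constraints. This
is done with polytopes in \cite{fleming} and with a scalar tube size in
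\cite{koehler}. Bounds that cover several steps at once need not be
compatible with the shift; see \cite{bujarbaruah}.

Quartullo, Garulli and Leomanni \cite{source} proposed a minimum-time
scheme whose multi-step bounds are compatible with it. Each term of the
uncertain impulse response is enclosed offline, first in a matrix
zonotope and then in an interval matrix. Their main theorem states that
the scheme is recursively feasible with a shrinking horizon. Their
proof, the only one known to us, has three stages. The radii of the
interval matrices are expressed through a recursive matrix sequence
\cite[Lemma~1]{source}. This sequence is related to a second one by
expanding both recursions \cite[Lemma~2]{source}. Finally, both sides
of the required tube inclusion are rewritten as double sums, which are
reindexed and compared term by term.

The contribution of this paper is a proof, for the same controller and
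under the same assumptions, that needs none of these stages. The idea
is to take the interval hull last. Before the hull is taken, the tube
satisfies the usual one-step recursion for an additive disturbance,
with a disturbance box that depends on the current cross-section
(Lemma~\ref{lem:tube}). The reason is that each generator of the matrix
zonotopes has at most one nonzero column. Nestedness of the tubes then
follows by induction from the triangle inequality.

The controller, the shifted candidate and the short deduction of
convergence from feasibility are those of \cite{source}. The pattern of
the induction, in which nested cross-sections give smaller disturbance
bounds and these in turn give nested cross-sections, appears for scalar
tube sizes in K\"ohler, Soloperto, Müller and Allg\"ower
\cite[proof of Theorem~1, Part~II]{koehler}. There the tube is defined
by a one-step recursion. What is added here is the observation that the
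tube of \cite{source} also comes from one. No result of the cited works
is used in the proofs.

Section~\ref{sec:notation} collects the set operations, and
Section~\ref{sec:PF} describes the system. The controller and its
guarantees are stated in Section~\ref{sec:TOR}.
Section~\ref{sec:example} contains the scalar example, and
Section~\ref{sec:conclusions} concludes. The proofs are in the
Appendix.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Notation}

Absolute values and inequalities are entrywise. Sums of sets, written
$\oplus$ or $\sum$, are Minkowski sums, and an empty sum is $\{0\}$. A
set is multiplied by a fixed matrix or vector element by element. For
$D\geq0$, let $\sym{D}=\{M:\,|M|\leq D\}$. An \emph{interval matrix} is
a set $C\oplus\sym{D}$, and a \emph{matrix zonotope} is a set
$$
\MM=\langle M_C;\,G^{(1)},\ldots,G^{(g)}\rangle
=\Big\{M_C+\sum_{i=1}^g\beta_iG^{(i)}:\ \beta_i\in[-1,1]\Big\}.
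$$
It is \emph{centered} if $M_C=0$. Vectors are treated as one-column
matrices. We write $|\MM|$ for the entrywise maximum of $|M|$ over
$M\in\MM$, and $\mathbb{B}(\MM)$ for the smallest interval matrix
containing $\MM$, called its \emph{interval hull}. Finally, $\EE(D)$ is
the list of the matrices obtained by keeping one entry of $D$ and
setting the others to zero, so that $\sym{D}=\langle0;\,\EE(D)\rangle$.

\subsection{Properties of interval matrices and matrix zonotopes}

Since the entries of an interval matrix vary independently, for
$D,D'\geq0$ and any vector $\xi$ one has
\begin{equation}\label{eq:box}
\sym{D}\oplus\sym{D'}=\sym{D+D'},\qquad \sym{D}\xi=\sym{D|\xi|}.
\end{equation}
Maximizing each entry of a matrix zonotope separately over the
$\beta_i$ gives
\begin{equation}\label{eq:abs}
|\MM|=|M_C|+\sum_{i=1}^g|G^{(i)}|.
\end{equation}
If $\MM$ is centered, then $\MM=-\MM$ and hence
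$\mathbb{B}(\MM)=\sym{|\MM|}$.

The following operator is the one used in \cite{source}, written with
the help of \eqref{eq:abs}. It is a matrix version of the enclosure of
the product of an interval matrix and a zonotope used in reachability
analysis \cite{althoff}.

\begin{definition}\label{def:T}
For $\II=C\oplus\sym{\Delta}$ and
$\MM=\langle M_C;\,G^{(1)},\ldots,G^{(g)}\rangle$, let
$$
\TT_{\II}(\MM)
=\big\langle CM_C;\,CG^{(1)},\ldots,CG^{(g)},\,\EE(\Delta|\MM|)\big\rangle
=C\MM\oplus\sym{\Delta|\MM|}.
$$
\end{definition}

\section{Problem Formulation}\label{sec:PF}

The system to be controlled is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad [A\ \ B]\in[\Ac\ \ \Bc]\oplus\II_\Delta,
\end{equation}
with $x(k)\in\RR^n$, $u(k)\in\RR^m$, $\II_\Delta=\sym{\Delta_S}$ and
$\Delta_S=[\Delta_A\ \ \Delta_B]\geq0$. The controller knows $\Ac$,
$\Bc$ and $\Delta_S$, but not $A$ and $B$. It aims to bring the state
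to the origin as fast as possible, while keeping $x(k)\in\XX(k)$ and
$u(k)\in\UU(k)$ for given convex polytopes $\XX(k)$ and $\UU(k)$. For a
feedback gain $K$, set
$$
\AK=\Ac+\Bc K,\qquad \Delta_K=\Delta_A+\Delta_B|K|,\qquad
\II_{A_K}=\AK\oplus\sym{\Delta_K}.
$$
In \cite{source}, $K$ is chosen so that $\AK$ is Schur. This is not
needed below.

\section{Time-Optimal Robust MPC}\label{sec:TOR}

The scheme of \cite{source} starts from the centered matrix zonotopes
\begin{equation}\label{eq:M}
\MM_0=\langle0;\,\EE(\Delta_S)\rangle,\qquad
\MM_{j+1}=\TT_{\II_{A_K}}(\MM_j)=\AK\MM_j\oplus\sym{\Delta_K|\MM_j|},
\end{equation}
and from their interval hulls
$\II(j)=\mathbb{B}(\MM_j)=\sym{|\MM_j|}$. The \emph{tube} of a nominal
trajectory with states $z(j)$ and inputs $v(j)$ is
\begin{equation}\label{eq:B}
\BB(j)=\sum_{i=0}^{j-1}\II(j-1-i)\,\xi(i),\qquad \xi(i)=\col{z(i)}{v(i)}.
\end{equation}
For a terminal set $\ZZ$, problem $\PP_k(x(k),\ZZ)$ is
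\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{N\in\mathbb{N}^+,\,z,\,v}\quad & N\notag\\
\text{s.t.}\quad & z(0)=x(k),\label{eq:init}\\
& z(j+1)=\Ac z(j)+\Bc v(j), && j=0,\ldots,N-1,\label{eq:dyn}\\
& z(j)\oplus\BB(j)\subseteq\XX(k+j), && j=0,\ldots,N-1,\label{eq:state}\\
& v(j)\oplus K\BB(j)\subseteq\UU(k+j), && j=0,\ldots,N-1,\label{eq:input}\\
& z(N)\in\ZZ.\label{eq:term}
\end{align}
\end{subequations}
We call $N$ the \emph{length} of a solution. Since $N$ is a positive
integer, the minimum is attained whenever the problem is feasible.

\subsection{Adaptive Terminal Set and Recursive Feasibility}

Let $(N_k^*,z_k^*,v_k^*)$ be the optimal solution selected at time $k$,
with ties broken arbitrarily, and let $\ZZ_{f,k}$ be the terminal set
used to obtain it. At time $k\geq1$, the terminal set is reset to
$\{0\}$ if this allows a shorter horizon than at time $k-1$. Otherwise
it is enlarged to
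\begin{equation}\label{eq:Zplus}
\ZZ_k^+=\ZZ_{f,k-1}\oplus\AK^{N_{k-1}^*-1}\,\II_\Delta\col{x(k-1)}{u(k-1)}.
\end{equation}
Algorithm~\ref{alg} restates the complete procedure.

\begin{algorithm}[h]
\caption{Time-optimal robust MPC of \cite{source}}\label{alg}
\begin{algorithmic}[1]
\State $k\gets0$, $T_l\gets0$, $\ZZ_{f,0}\gets\{0\}$
\State Solve $\PP_0(x(0),\{0\})$ and apply $u(0)=v_0^*(0)$ to \eqref{eq:sys}
\While{$N_k^*>1$}
  \State $k\gets k+1$
  \If{$\PP_k(x(k),\{0\})$ has a feasible solution of length at most $N_{k-1}^*-1$}
    \State $\ZZ_{f,k}\gets\{0\}$, $T_l\gets k$ \Comment{reset}
  \Else
    \State $\ZZ_{f,k}\gets\ZZ_k^+$ \Comment{enlargement}
  \EndIf
  \State Solve $\PP_k(x(k),\ZZ_{f,k})$ and apply $u(k)=v_k^*(0)$ to \eqref{eq:sys}
\EndWhile
\State \Return $T_l$ and $T_c=k+1$
\end{algorithmic}
\end{algorithm}

The next two statements correspond to Theorems~1 and~2 of
\cite{source}. They hold for every pair $(A,B)$ allowed by
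\eqref{eq:sys}.

\begin{theorem}[Shrinking recursive feasibility]\label{thm:RF}
Assume that $\PP_0(x(0),\{0\})$ is feasible. At every time $k\geq1$
reached by Algorithm~\ref{alg}, problem $\PP_k(x(k),\ZZ_k^+)$ has a
feasible solution of length exactly $N_{k-1}^*-1$. Consequently,
$\PP_k(x(k),\ZZ_{f,k})$ is feasible and $N_k^*\leq N_{k-1}^*-1$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:RF}.

\begin{theorem}[Finite-time convergence]\label{thm:conv}
Assume that $\PP_0(x(0),\{0\})$ is feasible. Then Algorithm~\ref{alg}
terminates with $T_c\leq N_0^*$, the state and input constraints hold
for $0\leq k<T_c$, and
\begin{equation}\label{eq:final}
x(T_c)\in\mathcal{T}
=\sum_{k=T_l}^{T_c-1}\AK^{N_k^*-1}\,\II_\Delta\col{x(k)}{u(k)}.
\end{equation}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:conv}.

\begin{remark}\label{rem:length}
The definition of shrinking recursive feasibility in \cite{source} asks
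for a solution of length $N_{k-1}^*-1$ at each step. The proof given
there constructs one for the enlarged set \eqref{eq:Zplus}, which is
exactly the first assertion of Theorem~\ref{thm:RF}. For the terminal
set $\{0\}$ of a reset step, the definition must be read as ``length at
most $N_{k-1}^*-1$'': Section~\ref{sec:example} shows that the version
with ``exactly'' is false.
\end{remark}

\begin{remark}
The proofs use no property of the sets $\XX(k)$ and $\UU(k)$, and they
use \eqref{eq:sys} one step at a time. Both theorems therefore remain
true for arbitrary constraint sets, and for matrices $A$, $B$ that vary
with time inside the given interval matrix.
\end{remark}

\section{Numerical example}\label{sec:example}

This example supports Remark~\ref{rem:length} and is not used in the
proofs. Take $n=m=1$ and
$$
\Ac=\tfrac12,\quad \Bc=1,\quad \Delta_A=0,\quad \Delta_B=2,\quad K=0,\quad
\XX(k)=[-20,20],\quad \UU(k)=[-1,-\tfrac12].
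$$
Here $|\MM_j|=[0\ \ 2^{1-j}]$. If $|z(0)|\leq7$ and the inputs are
admissible, then $|z(j)|\leq7$ and $\BB(j)\subseteq[-4,4]$, so
\eqref{eq:state} holds automatically. Moreover,
$2^Nz(N)=z(0)+\sum_{i=0}^{N-1}2^{i+1}v(i)$. Hence, for $|x|\leq7$,
problem $\PP_k(x,\{0\})$ has a solution of length $N$ if and only if
$$
2^N-1\leq x\leq2\,(2^N-1).
$$

Let $x(0)=7$, $A=\frac12$ and $B=3$. Then $N_0^*=3$, all three optimal
inputs equal $-\frac12$, and $x(1)=2$. From this state, length $1$ is
feasible with terminal set $\{0\}$, so the algorithm resets. Length
$N_0^*-1=2$ is infeasible with that terminal set. It is feasible with
$\ZZ_1^+=[-\frac14,\frac14]$, as Theorem~\ref{thm:RF} asserts: two
inputs equal to $-\frac12$ give the nominal states $2$, $\frac12$,
$-\frac14$.

\section{Conclusions}\label{sec:conclusions}

The tube of \cite{source} is defined through multi-step bounds, but it
is the interval hull of a tube generated one step at a time. Given
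initial feasibility, this reduces recursive feasibility to the
classical nested-tube argument, with no formula for the offline bounds.
The controller and its guarantees are unchanged.

\appendix
\section{Appendix}

\subsection{Auxiliary lemma}

Given a nominal trajectory, omit the interval hulls in \eqref{eq:B} to
obtain the centered zonotopes
$$
\YY(j)=\sum_{i=0}^{j-1}\MM_{j-1-i}\,\xi(i).
$$

\begin{lemma}\label{lem:tube}
One has $\BB(j)=\sym{|\YY(j)|}$ and
\begin{equation}\label{eq:rec}
\YY(j+1)=\AK\YY(j)\oplus\sym{w(j)},\qquad\text{where}\quad
w(j)=\Delta_S|\xi(j)|+\Delta_K|\YY(j)|.
\end{equation}
\end{lemma}
\emph{Proof.} Every generator $G$ of the zonotopes \eqref{eq:M} is
created by $\EE$ and afterwards only multiplied on the left. It
therefore has at most one nonzero column, so $|G\xi|=|G|\,|\xi|$ for
every vector $\xi$. By \eqref{eq:abs},
\begin{equation}\label{eq:radius}
|\YY(j)|=\sum_{i=0}^{j-1}|\MM_{j-1-i}|\,|\xi(i)|,
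\end{equation}
and \eqref{eq:box} and \eqref{eq:B} give $\BB(j)=\sym{|\YY(j)|}$. Next,
by \eqref{eq:M} and \eqref{eq:box},
$$
\MM_{j-i}\,\xi(i)=\AK\MM_{j-1-i}\,\xi(i)\oplus
\sym{\Delta_K|\MM_{j-1-i}|\,|\xi(i)|},\qquad 0\leq i<j.
$$
Summing over $i$, using \eqref{eq:radius}, and adding
$\MM_0\,\xi(j)=\sym{\Delta_S|\xi(j)|}$ yields \eqref{eq:rec}.\qed

\subsection{Proof of Theorem~\ref{thm:RF}}\label{app:RF}

Suppose that the algorithm has selected a solution $(N,z,v)$ at time
$k-1$, with $N\geq2$. Then $\xi(0)$ consists of $x(k-1)$ and $u(k-1)$,
so \eqref{eq:sys} gives
$$
\delta:=x(k)-z(1)\in\II_\Delta\,\xi(0)=\YY(1).
$$
Put $d(j)=\AK^j\delta$ and take the candidate of length $N-1$
$$
\hat z(j)=z(j+1)+d(j)\quad(0\leq j\leq N-1),\qquad
\hat v(j)=v(j+1)+Kd(j)\quad(0\leq j\leq N-2).
$$
Let $\hat\xi$, $\hat\BB$, $\hat\YY$ and $\hat w$ be the quantities
associated with it.

\emph{Initial, dynamic and terminal constraints.} We have
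$\hat z(0)=x(k)$, and \eqref{eq:dyn} holds because
$d(j+1)=\Ac d(j)+\Bc Kd(j)$. Also,
$\hat z(N-1)=z(N)+\AK^{N-1}\delta\in\ZZ_k^+$ by \eqref{eq:Zplus}.

\emph{State and input constraints.} We show by induction that
\begin{equation}\label{eq:nested}
d(j)\oplus\hat\YY(j)\subseteq\YY(j+1),\qquad 0\leq j\leq N-1.
\end{equation}
Since $\hat\YY(j)$ is centered, \eqref{eq:nested} and \eqref{eq:abs}
imply, for the same $j$,
\begin{equation}\label{eq:margin}
|d(j)|+|\hat\YY(j)|\leq|\YY(j+1)|.
\end{equation}
For $j=0$, \eqref{eq:nested} says that $\delta\in\YY(1)$. If it holds
for some $j\leq N-2$, then the triangle inequality, the definition of
$\Delta_K$ and \eqref{eq:margin} give
$$
\hat w(j)\leq\Delta_S|\xi(j+1)|+\Delta_K|d(j)|+\Delta_K|\hat\YY(j)|
\leq w(j+1).
$$
Hence, by \eqref{eq:rec},
$$
d(j+1)\oplus\hat\YY(j+1)
=\AK\big(d(j)\oplus\hat\YY(j)\big)\oplus\sym{\hat w(j)}
\subseteq\AK\YY(j+1)\oplus\sym{w(j+1)}=\YY(j+2),
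$$
which completes the induction. By Lemma~\ref{lem:tube},
\eqref{eq:margin} means that $d(j)\oplus\hat\BB(j)\subseteq\BB(j+1)$.
Thus, for $0\leq j\leq N-2$,
\begin{align*}
\hat z(j)\oplus\hat\BB(j)&\subseteq z(j+1)\oplus\BB(j+1)\subseteq\XX(k+j),\\
\hat v(j)\oplus K\hat\BB(j)&\subseteq v(j+1)\oplus K\BB(j+1)\subseteq\UU(k+j).
\end{align*}

The candidate is therefore feasible for $\PP_k(x(k),\ZZ_k^+)$. At an
enlargement step, this gives feasibility and $N_k^*\leq N-1$. At a
reset step, both hold by the test in line~5 of Algorithm~\ref{alg}.
Starting from the feasible problem at time $0$, the argument applies at
each successive step.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

By Theorem~\ref{thm:RF}, $1\leq N_k^*\leq N_0^*-k$. So the algorithm
stops, with $N^*_{T_c-1}=1$ and $T_c\leq N_0^*$. Constraints
\eqref{eq:state} and \eqref{eq:input} at $j=0$ give $x(k)\in\XX(k)$ and
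$u(k)\in\UU(k)$ for $k<T_c$.

We have $\ZZ_{f,T_l}=\{0\}$, and all later steps are enlargements.
Hence $\ZZ_{f,T_c-1}$ is the sum in \eqref{eq:final} without its last
term, and it contains $z^*_{T_c-1}(1)$ by \eqref{eq:term}. By
\eqref{eq:sys}, the difference $x(T_c)-z^*_{T_c-1}(1)$ belongs to that
last term, since $N^*_{T_c-1}=1$. Therefore
$x(T_c)\in\mathcal{T}$.\qed

\end{document}
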